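# A Finite Concave Minimization Algorithm That Needs Subexponentially Many Evaluations When a Strict Certificate of Polynomial Bit Size Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a finite deterministic algorithm that finds an exact extreme point minimizer of a concave function $f$ over a compact polyhedron $X\subset R^n$. It uses only values of $f$ on a simplex whose interior contains $X$. A strict certificate is a set of points whose function values prove, by concavity, that no extreme point outside the set is optimal. If there is a strict certificate with $N$ points, and the numbers involved are rationals of at most $L$ bits, then the algorithm makes at most $(nN)^{O(n^{8/9}\ln^3 n)}L^{O(1)}$ evaluations, without knowing $N$ or $L$. Strictness cannot be dropped. Only evaluations are counted, and the other work is exponential. The proof rests on a new theorem about incidences between points and halfspaces that makes no assumption on margins or precision.

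**Key words.** Concave minimization, branch and bound, neighbor generation, oracle complexity, incidences.

## 1. Introduction

This article concerns the problem (P) given by

$$\min f(x),\quad\text{subject to } x\in X,$$

where $X\subset R^n$ is a nonempty compact polyhedron and $n\ge2$. We are given an $n$-simplex $S$ whose interior contains $X$. The function $f$ is concave on an open convex set containing $S$, and it is known only through exact evaluations at points of $S$. We write $m$ for the optimal value and $V$ for the number of extreme points of $X$.

Benson and Sayin [6] solve (P) exactly, with no analytic description of $f$, by combining simplicial branch and bound [13] with the generation of neighboring extreme points. Other finite methods appear in [9, 17]. The guarantee in [6] is that the extreme points eventually run out. The purpose of bounding, however, is to stop much earlier. This raises a basic question. If some choice of subdivision points would settle an instance quickly, can an algorithm that is not told these points also avoid enumeration?

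For a finite set $Z\subset S$, define

$$f_Z(x)=\max\Big\{\sum_{z\in Z}\lambda_zf(z)\ \Big|\ \sum_{z\in Z}\lambda_zz=x,\ \sum_{z\in Z}\lambda_z=1,\ \lambda\ge0\Big\},$$

with $f_Z=-\infty$ outside the convex hull of $Z$. Then $f_Z\le f$, and $f_Z$ dominates the convex envelope of $f$ on every simplex with vertices in $Z$. We call $Z$ a *strict certificate* if $f_Z(v)>m$ for every extreme point $v\notin Z$ of $X$. Every method that proves that it has seen all optimal extreme points must have evaluated such a set (Section 3.3).

We present an algorithm with the following properties.

(i) It always finds an exact optimal extreme point, after at most $2V+n+2$ evaluations.

(ii) If there is a strict certificate with $N$ points, it makes at most
$$(nN)^{O(n^{8/9}\ln^3n)}\,(\ln\kappa)^{O(1)}$$
evaluations. Here $\kappa$, defined in Theorem 3, is a ratio whose denominator contains the slack of the certificate.

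(iii) For rational data of at most $L$ bits, $\ln\kappa$ is polynomial in $n$ and $L$. If $N$ and $L$ are polynomial in $n$, the count is $2^{O(n^{8/9}\ln^4n)}$, although $V$ may be $2^n$ or more.

These are bounds on evaluations, not on running time.

Comparisons with the best certificate are known for Lipschitz optimization [4] and for classifying planar points by an unknown convex body [12]. In high dimension, the closest work that we know is in learning theory. Patel and Vempala [22] learn an intersection of $k$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{n\log k\log(1/\rho)}))$, up to polynomial factors. The analogues of $k$ and $1/\rho$ here are $N$ and $\kappa$. Their bound is better at low precision, but exact optimization can require $\ln\kappa\ge n$, and then it is exponential. Alman, Patel and Servedio [1] need no margin, but their exponent $\sqrt n(\log n)^{O(k)}$ is sublinear only for very small $k$. The difficulty is to keep the precision out of the exponent while allowing polynomially many points.

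Theorem 1 overcomes this difficulty. It says that if points and halfspaces in dimension $d$ have incidence density $\alpha$, then there is a nearly complete block of measure $(\alpha/d)^{O(d^{8/9}\ln^3d)}$. The classical arguments give an exponent of order $d$ [2, 11]. The theorem also improves, in large dimension, the incidence bound of Chan and Har-Peled [8]. Its proof borrows density increments from [14, 18], radial isotropic position from [5, 10], random sketches of inner products from [15], and cuttings from [19].

Section 2 proves the incidence theorem. Section 3 states and analyzes the algorithm. Section 4 shows that strictness is needed and discusses the limits of the results.

## 2. Theoretical Prerequisites

### 2.1. THE INCIDENCE THEOREM AND KNOWN TOOLS

Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. We write $|\nu|$ for the total mass of a measure $\nu$.

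**THEOREM 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $b=d^{8/9}\ln^3d$. Let $\nu,\mu$ be finitely supported probability measures on $R^d$ such that $\langle x,y\rangle\ne0$ for all $x,y$ in their respective supports. Call $(x,y)$ an edge if $\langle x,y\rangle<0$, and suppose that the edges have $\nu\times\mu$-measure at least $\alpha_0>0$. Then there are measures $\nu'\le\nu$ and $\mu'\le\mu$ with*

$$|\nu'|\,|\mu'|\ \ge\ \Big(\frac{\alpha_0}{ed^2}\Big)^{b}$$

*such that the edges carry at least a fraction $1-d^{-2}$ of $\nu'\times\mu'$.*

We use the following published results.

**(F1)** [5, 10]. If a finitely supported probability measure on $R^d\setminus\{0\}$ gives each proper nonzero subspace $U$ mass less than $\dim U/d$, then there is an invertible matrix $A$ such that $\hat x=Ax/|Ax|$ satisfies $E\,\hat x\hat x^T=I/d$.

**(F2)** [7]. For a set family of VC-dimension $v$ and $0<\epsilon\le1/2$, a sample of size $O((v/\epsilon)\ln(1/\epsilon))$ meets every member of measure greater than $\epsilon$, with probability at least $3/4$. Halfspaces in $R^k$, and intersections of two of them, have VC-dimension $O(k)$.

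**(F3)** (Grothendieck's inequality [3].) For a real matrix $(a_{ij})$ and unit vectors $p_i,q_j$, the sum $\sum a_{ij}\langle p_i,q_j\rangle$ is at most twice the maximum of $\sum a_{ij}\sigma_i\tau_j$ over signs $\sigma_i,\tau_j$.

**(F4)** (Sudakov's inequality [16].) Let $\xi$ be a standard Gaussian vector. A set $\mathcal K$ with $E\sup_{v\in\mathcal K}\langle\xi,v\rangle\le w$ is covered by $\exp(O(w^2/\epsilon^2))$ balls of radius $\epsilon$.

**(F5)** [21, 23]. For a continuous concave $g:S\to[0,1]$ and $0<\epsilon<1/2$, a deterministic method finds $z\in S$ with $g(z)\ge\max g-\epsilon$, using $(n+\ln(1/\epsilon))^{O(1)}$ evaluations in $S$.

We also need the following standard cutting lemma, with its dependence on the dimension.

**LEMMA 1.** *Let $k\le d$ and $0<\epsilon\le1/2$. Fix a finitely supported probability measure on the affine functions on $R^k$. Every simplex in $R^k$ can be partitioned into $(d/\epsilon)^{O(k)}$ Borel pieces such that, for each piece, the functions taking both a positive and a negative value on it have measure at most $\epsilon$.*

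*Proof.* By (F2), choose $q=(d/\epsilon)^{O(1)}$ functions that meet every set $\{\ell\mid\ell(u)>0>\ell(u')\}$ of measure greater than $\epsilon/(k+1)^2$. Their zero sets cut the simplex into at most $(q+1)^k$ polytopes. Every face of these polytopes has at most $q+k+1$ facets. Barycentric subdivision therefore gives at most $(q+k+1)^{2k}$ simplices.

No chosen function takes both signs on one of these simplices. Any function that does so takes opposite signs at two vertices, and there are at most $(k+1)^2$ ordered pairs of vertices. Assigning shared boundary points arbitrarily completes the proof.

The proof of Theorem 1 is by contradiction. We pass to a block in which coarse information about $x$ and $y$ says little about whether $(x,y)$ is an edge. We then repeatedly subdivide the set of $y$'s. Each subdivision exposes new $x$'s whose edge density is abnormal (Lemma 3). One short sketch of $x$ locates these for all subdivisions at once, and this bounds their total weight (Lemma 2). The two estimates are incompatible.

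Until the proof is complete, $d$ is sufficiently large, and

$$t=d^{1/9},\quad s=\lceil t^2\rceil,\quad K=\lceil t^3\rceil,\quad R=\frac db=\frac t{\ln^3d},\quad c=10^{-3},\quad\eta=d^{-14}.$$

### 2.2. AN EXTREMAL BLOCK

For $\nu'\le\nu$ and $\mu'\le\mu$, let the *odds* be the mass of the edges divided by the mass of the non-edges. Put $\Omega=ed^2$, and choose $\nu',\mu'$ to maximize

$$\min\{\text{odds},\Omega\}\,(|\nu'|\,|\mu'|)^{1/b}.$$

This is a continuous function on a compact set, with value zero at zero mass. Its maximum is at least $\alpha_0$, so $|\nu'||\mu'|\ge(\alpha_0/\Omega)^b$. If the odds $\omega$ of the maximizer exceed $d^2$, Theorem 1 holds. **Assume from now on that $\omega\le d^2$.** Normalize $\nu',\mu'$ to probability measures and call them $\nu,\mu$ again.

Split each atom of $\nu$ into finitely many nearby points in general position, each of mass less than $1/d$. Spread each atom of $\mu$ uniformly over a small ball. We can do both without changing any sign. Apply (F1) to the $x$'s and the inverse transpose to the $y$'s. We then have

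$$|x|=1,\qquad E_x\,xx^T=I/d,$$

and $\mu$ is absolutely continuous. Each *rectangle* (a product of a set of $x$'s and a measurable set of $y$'s) corresponds to a competitor in the maximization.

Let $\rho=\nu\times\mu$, and let $\alpha=\omega/(1+\omega)$ be the measure of the edges. Let $\pi^+$ and $\pi^-$ be $\rho$ conditioned on the edges and on the non-edges. The density of $\pi^+-\pi^-$ with respect to $\rho$ is

$$\chi(x,y)=\frac{1_{\rm edge}(x,y)-\alpha}{\alpha(1-\alpha)},$$

and $|\chi|$ is the density of $\pi^++\pi^-$.

We claim that every rectangle $Q$ of positive measure satisfies

$$\pi^+(Q)-\pi^-(Q)\le\frac{\pi^+(Q)}b\ln\frac1{\rho(Q)},\qquad\pi^+(Q)\le2\rho(Q)^{1-1/b}.\tag{1}$$

The odds of $Q$ are $\omega\pi^+(Q)/\pi^-(Q)$. If they are at most $\Omega$, maximality gives $\pi^-(Q)\ge\pi^+(Q)\rho(Q)^{1/b}$. Otherwise it gives $\rho(Q)^{1/b}\le\omega/\Omega\le1/e$. The first inequality follows in both cases.

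The second inequality is immediate if $\alpha\ge1/2$. If $\alpha<1/2$, use $\pi^-\le2\rho$ in the first case. In the second case, use $\pi^+\le\rho/\alpha$ and $\rho(Q)^{1/b}\le\omega\le2\alpha$.

We record three consequences of (1).

First, consider a finite partition into rectangles $Q_j$, and let $\mathcal H$ be its entropy under $\pi^+$. By (1), $\ln(1/\rho(Q_j))\le2\ln(2/\pi^+(Q_j))$. Also $\sum_j|\pi^+(Q_j)-\pi^-(Q_j)|$ is twice the sum of the positive differences. Hence every function $\Phi$ that is constant on each $Q_j$ and has $|\Phi|\le1$ satisfies

$$|E_\rho\,\chi\Phi|\le4(\mathcal H+1)/b.\tag{2}$$

Second, let $M(y)=E_x[\chi(x,y)x]$, which takes finitely many values. By (2), $E_\rho[\chi\,\sigma(x)\tau(y)]\le10/b$ for all sign functions $\sigma,\tau$. Applying (F3) to the unit vectors $x$ and $M(y)/|M(y)|$ gives $E_y|M(y)|\le20/b$. Thus

$$Y_0=\{y\mid|M(y)|\le40/b\}\quad\text{satisfies}\quad\mu(Y_0)\ge1/2.$$

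A *cell* is a measurable set $D\subseteq Y_0$ with $\mu(D)\ge e^{-b}$. We write $E_D$ for expectation over $y$ conditioned on $D$.

Third, (1) and $\pi^-\le(1+d^2)\rho$ show that, for every cell $D$ and every set $A$ of $x$'s,

$$E_xE_D\big[1_A(x)\,|\chi|\big]\le3d^2\sqrt{\nu(A)}.\tag{3}$$

Finally, define

$$\mathcal E(D)=\{x\mid|E_D\chi(x,y)|>1/2\},\qquad\Sigma(A)=d\,E_x[1_A\,xx^T].$$

We call $\mathcal E(D)$ the *exceptional set* of $D$. If $x\notin\mathcal E(D)$ and $p=E_D1_{\rm edge}(x,y)$, then $|p-\alpha|\le\alpha(1-\alpha)/2$, so

$$\min\{p,1-p\}\ge\alpha(1-\alpha)/2.\tag{4}$$

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_F$ is the associated norm.

### 2.3. THE EXCEPTIONAL SETS HAVE SMALL TOTAL WEIGHT

**LEMMA 2.** *Consider a rooted tree of at most $e^\Gamma$ cells, of depth at most $K$, in which the children of a cell are disjoint subsets of it. Assume $1\le\Gamma\le b$. Suppose that each non-root cell $D$ carries a set $F_D\subseteq\mathcal E(D)$ and a positive semidefinite matrix $H_D$ with $\|H_D\|_F\le1$ and $\operatorname{tr}H_D\le\sqrt s$. Suppose also that the sets $F_D$ along each branch are disjoint. Then*

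$$\Theta:=\sum_D\mu(D)\langle H_D,\Sigma(F_D)\rangle=O\Big(R\ln^2d+\frac{\Gamma K\sqrt s\,\ln d}b\Big).$$

*Proof.* Put $w_D(x)=x^TH_Dx\in[0,1]$, and fix $\lambda\in[1/d,1]$.

We first construct the sketch. Let $a=\lceil100/\lambda\rceil$, take independent standard Gaussian vectors $\xi_i$, and set

$$\tilde x=\frac{\sqrt{\pi/2}}a\sum_{i=1}^a\operatorname{sign}\langle\xi_i,x\rangle\,\xi_i .$$

This vector has mean $x$ and covariance at most $2I/a$. If $\tilde x'$ is an independent copy, then $\tilde x^TH_D\tilde x'$ has mean $w_D(x)$ and variance at most $4w_D(x)/a+4/a^2$. By Chebyshev's inequality, comparing it with $\lambda/2$ distinguishes $w_D(x)\ge\lambda$ from $w_D(x)\le\lambda/4$ with error probability below $1/5$.

Take the majority of $O(\ln d)$ repetitions. This gives flags $\phi_D(x)\in\{0,1\}$ with error probability at most $d^{-10}$. Once the Gaussian vectors are fixed, all flags depend on $x$ only through the same $\ell=O(\lambda^{-1}\ln d)$ signs.

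Fix the Gaussian vectors and define

$$\Phi(x,y)=\sum_{D\ni y}1_{F_D}(x)\,\phi_D(x)\operatorname{sign}\big(E_D\chi(x,\cdot)\big).$$

Disjointness along branches gives $\Phi\in\{-1,0,1\}$. Since $F_D\subseteq\mathcal E(D)$,

$$E_\rho\,\chi\Phi\ge\tfrac12\sum_D\mu(D)\,E_x[1_{F_D}\phi_D].\tag{5}$$

Let $G$ be the event that $\phi_D(x)=1$ for some $D\ni y$. Partition the pairs $(x,y)$ according to the $\ell$ signs and whether $G$ occurs. On $G$, partition further according to the deepest cell containing $y$ and the value of $\Phi$. All parts are rectangles, and $\Phi$ is constant on each. The entropy under $\pi^+$ is at most $\ell+1+\pi^+(G)(\Gamma+2)$.

The measure $\rho$ is a mixture of $\pi^+$ and $\pi^-$. Hence (2), applied to the first stage of the partition, gives $\pi^+(G)\le\rho(G)+O(\ell/b)$. Since $\Gamma\le b$, a second application of (2) gives

$$E_\rho\,\chi\Phi=O\big((\ell+\Gamma\rho(G))/b\big).\tag{6}$$

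Now average over the Gaussian vectors. We have $E_xw_D\le\sqrt s/d$. By Markov's inequality, the mean of $\rho(G)$ is therefore $O(K\sqrt s/(d\lambda))$. Combining (5) and (6),

$$\lambda\sum_D\mu(D)\,\nu\{x\in F_D\mid w_D(x)\ge\lambda\}=O\Big(\frac{\ln d}b+\frac{\Gamma K\sqrt s}{bd}\Big).$$

Sum over the powers of two $\lambda\in[1/d,1]$. Values of $w_D$ below the smallest such power contribute at most $2/d$ to $\sum_D\mu(D)E_x[1_{F_D}w_D]$, again by disjointness. Multiplying by $d$ completes the proof.

### 2.4. EVERY SUBDIVISION EXPOSES NEW WEIGHT

**LEMMA 3.** *Let $B$ be a cell, and let $O$ be a set of $x$'s such that $\Sigma(O)$ has fewer than $s$ eigenvalues greater than $c$. Then $B$ contains at most $e^{\Gamma_1}$ disjoint cells $D$, where $\Gamma_1=O(t^2\ln d)$, and there are positive semidefinite matrices $H_D$ of trace at most one, with the following properties. If $F_D=\mathcal E(D)\setminus O$ and $B^-$ is the part of $B$ left uncovered, then*

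$$\sum_D\mu(D)\langle H_D,\Sigma(F_D)\rangle+\mu(B^-)\ge\frac c{4s}\,\mu(B),\tag{7}$$

$$\mu(B^-)\le d^{-4}\mu(B)+e^{\Gamma_1-b}.\tag{8}$$

*Proof.* Let $W$ be spanned by the eigenvectors of $\Sigma(O)$ whose eigenvalues exceed $c$, and put $k=\dim W+1\le s$. Then

$$v^T\Sigma(O)v\le c|v|^2\quad\text{for all }v\in W^\perp.\tag{9}$$

*Part 1: choosing a scale for each $y$.* Draw $y_1,\dots,y_k$ independently from $B$. Almost surely they are linearly independent, and any $k-1$ of them project onto a basis of $W$. Their span then meets $W^\perp$ in a line, spanned by a unit vector

$$g=\sum_ic_iy_i,\qquad\text{with all }c_i\ne0.$$

The *residual* of $y_i$ with respect to the others is $g/c_i$. It is the unique point of $W^\perp$ that differs from $y_i$ by a vector in the span of the others.

For fixed $y_1=y$, let $\tau(y)>0$ be the least number such that the residual of $y$ has norm at most $\tau(y)$ with probability at least $1/(2k)$. The norm is then strictly less than $\tau(y)$ with probability at most $1/(2k)$. Call the tuple *good* if $|c_i|\tau(y_i)\le1$ for all $i$. By a union bound, it is good with probability at least $1/2$.

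Draw $d^3$ independent $(k-1)$-tuples. For some outcome, all but a fraction $e^{-d^2/2}$ of the $y\in B$ have a residual of norm at most $\tau(y)$ with respect to one of them. Discard the other $y$'s, and group the rest by the first tuple that works. Within a group,

$$y/\tau(y)=u_y+r_y,\qquad r_y\in W^\perp,\quad|r_y|\le1,$$

where $u_y$ lies in a fixed subspace of dimension $k-1$.

Let $[\,\cdot\,]$ denote truncation to the interval $[-2,2]$, and set

$$\psi(x,y)=[\langle u_y,x\rangle]+\langle r_y,x\rangle.$$

Then $\psi$ has the sign of $\langle x,y\rangle$. Moreover, $\psi=\langle x,y\rangle/\tau(y)$ whenever $|\psi|<1$.

*Part 2: making $u_y$ nearly constant.* In each group, discard a fraction at most $e^{-d}$ so that the remaining $u_y$ lie in a simplex. Apply Lemma 1 to the functions $u\mapsto\langle u,x\rangle-j\eta$, where $x$ has law $\nu$ and $j$ is a uniform integer with $|j\eta|\le2$. Take $\epsilon=\eta/(4/\eta+1)$.

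This splits the group into $\exp(O(s\ln d))$ pieces. For each piece there is a set of *crossing* $x$'s, of measure at most $\eta$. For every other $x$, the quantity $[\langle u_y,x\rangle]$ varies by at most $\eta$ over the piece. For a cell $D$ within the piece, call $x$ *regular* if it is neither crossing nor in $\mathcal E(D)$.

*Part 3: making $r_y$ nearly constant.* Each set $D$ formed below carries a label $\delta$ that bounds the diameter of $\{r_y\mid y\in D\}$. The pieces start with $\delta=2$. Treat $D$ by the first of these rules that applies.

- If $\mu(D)<e^{-b}$, discard $D$.
- If $\delta\le d^{-3}$, keep $D$ and call it *narrow*.
- Put $v_y=r_y-E_Dr_y$ and $H_D=E_D[v_yv_y^T]/\delta^2$. If $\langle H_D,\Sigma(F_D)\rangle\ge c$, keep $D$ and call it *productive*.
- Otherwise, split $D$ as follows.

Fix a non-crossing $x$. Let $p=E_D1_{\rm edge}$, and let $P_+$ and $P_-$ be the means over $D$ of the positive and negative parts of $\psi$. Edges are exactly the pairs with $\psi<0$, so

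$$-E_D\big[\chi\,(\psi-E_D\psi)\big]=\frac{pP_++(1-p)P_-}{\alpha(1-\alpha)}\ge0.$$

If $x$ is regular, (4) shows that this is at least $\frac12E_D|\psi|$. Also, $\psi-E_D\psi$ differs from $\langle v_y,x\rangle$ by at most $\eta$.

On the other hand, since $D\subseteq Y_0$ and $|v_y|\le\delta$,

$$\big|E_xE_D[\chi\langle v_y,x\rangle]\big|=\big|E_D\langle M(y),v_y\rangle\big|\le40\delta/b.$$

Use (3) to bound both the error $\eta$ and the contribution of the crossing $x$'s. Since $\delta>d^{-3}$, we obtain

$$\tfrac12E_xE_D[1_{\rm reg}|\psi|]\le\frac{40\delta}b+3d^2\eta+3\delta d^2\sqrt\eta\le\frac{41\delta}b.$$

For regular $x$ we have $E_D|\langle v_y,x\rangle|\le2E_D|\psi|+\eta$. Hence

$$d\,E_DE_x\big[1_{\rm reg}|\langle v_y,x\rangle|\big]\le165R\delta.\tag{10}$$

Put $v'_y=d\,E_x[1_{\rm reg}\langle v_y,x\rangle x]$. By isotropy and the Cauchy–Schwarz inequality,

$$|v_y-v_y'|^2\le d\,E_x\big[(1-1_{\rm reg})\langle v_y,x\rangle^2\big].$$

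Every irregular $x$ is crossing, or lies in $O$, or lies in $F_D$. By (9), and because $D$ is not productive,

$$E_D|v_y-v'_y|^2\le(d\eta+c+c)\delta^2\le3c\delta^2.\tag{11}$$

Apply Markov's inequality to (10) and (11). For at least half of the $y\in D$, the vector $v_y/\delta$ lies within $1/8$ of

$$\mathcal K=\big\{d\,E_x[\varphi(x)x]\ \big|\ |\varphi|\le1,\ d\,E_x|\varphi|\le660R\big\}.$$

With $\theta=\sqrt{2\ln d}$ and a standard Gaussian vector $\xi$,

$$E\sup_{v\in\mathcal K}\langle\xi,v\rangle\le660R\theta+d\,E\,E_x\big(|\langle\xi,x\rangle|-\theta\big)_+\le660R\theta+1.$$

By (F4), $\mathcal K$ is covered by $\exp(O(R^2\ln d))$ balls of radius $1/8$. We can therefore split at least half of $D$ into that many sets with label $\delta/2$. The remainder forms one set with label $\delta$.

Allow $T=\lceil30\ln d\rceil$ successive splittings, and discard any set that would need another. A splitting multiplies the mean label by at most $3/4$. The fraction discarded for this reason is thus at most $2d^3(3/4)^T\le d^{-5}$.

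The total number of sets formed is $\exp(O(s\ln d+TR^2\ln d))=\exp(O(t^2\ln d))$. Each set discarded for being small has measure less than $e^{-b}$. This proves the bound on the number of cells, and (8).

*Part 4: proof of (7).* For a narrow cell $D$, define $H_D=E[gg^T\mid y_1\in D]$, with $g$ as in Part 1. This matrix has trace one.

If the productive cells and $B^-$ together cover a fraction at least $1/(4k)$ of $B$, then (7) holds. Suppose that they do not. Then, with probability at least $1/4$, the tuple $y_1,\dots,y_k$ is good and each $y_i$ lies in a narrow cell $D_i$. Fix such a tuple.

Let $x$ be regular for $D_i$. By (4), $\psi(x,\cdot)$ takes both signs on $D_i$. It varies there by at most $\eta+d^{-3}$, so $|\langle x,y_i\rangle|\le2d^{-3}\tau(y_i)$. If $x$ is regular for every $D_i$, goodness now gives $|\langle g,x\rangle|\le2kd^{-3}\le2d^{-2}$.

Every other $x$ is crossing for some $D_i$, or lies in $O$, or lies in some $F_{D_i}$. Since $g$ is a unit vector in $W^\perp$,

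$$1=d\,E_x\langle g,x\rangle^2\le4d^{-3}+dk\eta+c+\sum_{i=1}^kg^T\Sigma(F_{D_i})g.$$

The last sum is therefore at least $1/2$. Take expectations over the tuple and use its symmetry. This gives

$$k\sum_{D\ \rm narrow}\frac{\mu(D)}{\mu(B)}\langle H_D,\Sigma(F_D)\rangle\ge\frac18,$$

which implies (7). The proof is complete.

### 2.5. PROOF OF THEOREM 1, AND TWO CONSEQUENCES

*Proof of Theorem 1.* Grow a tree of cells from the root $Y_0$, with $O_{Y_0}=\emptyset$. Call a cell $B$ *saturated* if $\Sigma(O_B)$ has at least $s$ eigenvalues greater than $c$. To each unsaturated cell $B$ of depth less than $K$, apply Lemma 3 with $O=O_B$. For each child $D$, put $O_D=O_B\cup F_D$.

The sets $F_D$ along a branch are disjoint. The tree has at most $e^\Gamma$ cells, where $\Gamma=O(t^5\ln d)=o(b)$. By (8), the total measure discarded is at most $Kd^{-4}+e^{\Gamma+\Gamma_1-b}<1/4$. Since $\mu(Y_0)\ge1/2$, one of two cases occurs.

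*Case 1. The cells of depth $K$ have total measure at least $1/8$.* Summing (7) over all subdivided cells gives

$$\sum_D\mu(D)\langle H_D,\Sigma(F_D)\rangle\ge\frac{cK}{32s}-\frac14.$$

*Case 2. The saturated cells have total measure at least $1/8$.* Let $\Lambda(D)$ be the sum of the $s$ largest eigenvalues of $\Sigma(O_D)$. Let $P_D$ be the orthogonal projector onto a corresponding eigenspace. If $B$ is the parent of $D$, then $\Lambda(B)\ge\langle P_D,\Sigma(O_B)\rangle$, so

$$\Lambda(D)-\Lambda(B)\le\langle P_D,\Sigma(F_D)\rangle.$$

A saturated cell has $\Lambda\ge cs$. Summing along branches gives

$$\sum_D\mu(D)\langle P_D/\sqrt s,\Sigma(F_D)\rangle\ge c\sqrt s/8.$$

Both families of matrices, $H_D$ and $P_D/\sqrt s$, satisfy the hypotheses of Lemma 2. In either case, then, $\Theta$ is at least a positive constant times $t$. But Lemma 2 gives

$$\Theta=O\Big(R\ln^2d+\frac{t^9\ln^2d}b\Big)=O\Big(\frac t{\ln d}\Big).$$

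This is a contradiction for large $d$. Hence $\omega>d^2$, and the proof is complete.

The algorithm uses Theorem 1 in the following form, which is related to the Mnets of [20]. We enlarge $d_0$ if necessary.

**COROLLARY 1.** *Let $\mathcal L\subset R^{n+1}$ be finite and nonempty, and let $0<\alpha\le1$. Put $d=\max\{n+2,d_0\}$, $b=d^{8/9}\ln^3d$ and $\delta=(\alpha/(ed^2))^b$. There is a list of $O(\delta^{-1}n\ln(|\mathcal L|+1))$ nonempty subsets of $\mathcal L$, called test sets, such that:*

(i) *every open halfspace containing at least $\alpha|\mathcal L|$ points of $\mathcal L$ contains a test set;*

(ii) *every open halfspace containing a test set contains at least $\delta|\mathcal L|/2$ points of $\mathcal L$.*

*Proof.* Open halfspaces cut out at most $(|\mathcal L|+1)^{n+2}$ subsets of $\mathcal L$. Represent each subset of size at least $\alpha|\mathcal L|$ by a halfspace whose boundary misses $\mathcal L$.

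Let $\nu$ be uniform on the representatives that do not yet contain a test set, and let $\mu$ be uniform on $\mathcal L$. In homogeneous coordinates, membership is a negative inner product in $R^d$. Theorem 1 supplies $\nu'$ and $\mu'$, each of mass at least $\delta$.

Draw a sample $T$ of size $O(d)$ from $\mu'/|\mu'|$. By (F2), with probability at least $3/4$ it meets every closed halfspace carrying more than half of $\mu'$. In that event $T$ satisfies (ii).

The expected fraction of $\nu'$ that fails to contain $T$ is $O(d)\,d^{-2}\le1/8$. With probability at least $3/4$, that fraction is at most $1/2$. So some $T$ satisfies (ii) and lies in a fraction at least $\delta/2$ of the remaining representatives. Add it to the list and repeat. The bound on the length follows.

The next consequence is not needed for the algorithm. For fixed $r$, the bound of [8] has exponent $2-\Theta(1/d)$.

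**COROLLARY 2.** *Let $d\ge d_0$ and $b=d^{8/9}\ln^3d$. Take $q$ points and $q$ halfspaces in $R^{d-1}$ such that no $r$ of the halfspaces contain $r$ common points. Then there are $O_d(r^{1/b}q^{2-1/b})$ incidences.*

*Proof.* Shift the boundaries off the points without changing the incidences. Let the number of incidences be $\alpha q^2>0$, and apply Theorem 1. Then apply Lemma 1, with $\epsilon=1/8$, to the resulting measure on halfspaces.

Incidences in which the halfspace contains all the given points of the relevant piece carry at least half of the product measure. There are $O_d(1)$ pieces. One piece therefore yields a complete incidence block with at least $c_d\alpha^bq^2$ pairs, where $c_d>0$. By hypothesis, such a block has fewer than $rq$ pairs. Solving for $\alpha$ completes the proof.

## 3. The Algorithm

### 3.1. ALGORITHM STATEMENT

Let $f_S$ be the affine function that agrees with $f$ at the vertices of $S$, and put $h=f-f_S$. Then $h$ is concave and nonnegative on $S$. Let $\lambda_0(x),\dots,\lambda_n(x)$ be the barycentric coordinates of $x$ in $S$, and let $\sigma>0$ be the least value that any of them takes on $X$. For $a\in R^{n+1}$, write $a(x)=\sum_ia_i\lambda_i(x)$.

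At all times, $Z$ denotes the set of evaluated points, $x^c$ is the best evaluated extreme point, and ${\rm UB}=f(x^c)$. Once $Z$ contains the vertices of $S$, linear programming duality gives

$$f_Z(v)=f_S(v)+\min\{a(v)\mid a\ge h\text{ on }Z\}.\tag{12}$$

An extreme point thus remains a candidate for as long as some affine function lies above all the data and is low at that point. The algorithm seeks evaluations that rule out many such functions at once.

Two rules apply from the end of Step 0 onward.

*Stopping rule.* Stop and return $x^c$ as soon as $f_Z(v)\ge{\rm UB}$ for every extreme point $v\notin Z$.

*Neighbor generation.* After each evaluation requested by the procedures below, evaluate one new extreme point adjacent to an evaluated one. Such a point exists while any extreme point is unevaluated, because the graph of $X$ is connected.

*Step 0*

0.1. Evaluate $f$ at the vertices of $S$. Find an extreme point $x^0$ that minimizes $f_S$ over $X$, and put ${\rm LB}_0=f_S(x^0)$.

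0.2. Evaluate $f(x^0)$, and put $\Delta=f(x^0)-{\rm LB}_0$. If $\Delta=0$, return $x^0$.

*Step $k$, $k\ge1$.* For each $j,l\in\{1,\dots,k\}$, run SEARCH$(2^j,\,2^{-2^l}\Delta)$, and abandon it if it requests more than $2^k$ evaluations. Then go to Step $k+1$.

*Procedure* SEARCH$(N,\epsilon)$

S.1. Put $\beta^-={\rm LB}_0$ and $\beta^+=f(x^0)+\epsilon$.

S.2. While $\beta^+-\beta^->\epsilon/2$, call TEST$(\beta,N,\epsilon)$ at the midpoint $\beta$. Put $\beta^-=\beta$ if it succeeds, and $\beta^+=\beta$ if it fails.

*Procedure* TEST$(\beta,N,\epsilon)$

Put $\gamma=\epsilon/8$, $J=\lceil2\Delta/(\sigma\gamma)\rceil$ and $\mathcal A=\{0,\gamma,\dots,J\gamma\}^{n+1}$. Let $\delta$ be as in Corollary 1 for $\alpha=1/(2N)$. Call $a\in\mathcal A$ *live* if $a\ge h$ on $Z$ and some extreme point $v\notin Z$ satisfies

$$f_S(v)+a(v)<\beta+\gamma.\tag{13}$$

Repeat the following round $N+1+\lceil(2/\delta)\ln|\mathcal A|\rceil$ times.

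T.1. Let $\mathcal L$ be the set of live vectors. If it is empty, report success and return.

T.2. For each $a\in\mathcal L$, choose an extreme point $v(a)\notin Z$ satisfying (13). Evaluate every extreme point chosen by at least $|\mathcal L|/(2N)$ vectors.

T.3. Find, by finite search, a shortest list of test sets for $\mathcal L$ as in Corollary 1. For each test set $T$, use (F5) to maximize
$$g_T(z)=\min\Big\{3\gamma,\ \min_{a\in T}\big(h(z)-a(z)\big)\Big\}$$
over $S$ to within $\gamma$, and evaluate $f$ at the point found.

After the last round, report success if no vector is live, and failure otherwise.

### 3.2. CONVERGENCE

**LEMMA 4.** *Let $0<\epsilon\le\Delta$, $\beta\le{\rm LB}_0+2\Delta$ and $\kappa=\Delta/(\sigma\epsilon)$.*

(i) *If* TEST *succeeds, then $f_Z(v)\ge\beta$ for every extreme point $v\notin Z$.*

(ii) TEST *succeeds if there is a set $Z^*\subset S$ of at most $N$ points such that $f_{Z^*}(v)\ge\beta+\epsilon/2$ for every extreme point $v\notin Z^*$.*

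(iii) TEST *requests at most $\delta^{-2}(n+\ln\kappa)^{O(1)}$ evaluations.*

*Proof.* (i) Suppose that $f_Z(v)<\beta$ for an extreme point $v\notin Z$, and let $a$ attain the minimum in (12). Then $a_i\ge0$, because $Z$ contains the vertices of $S$. Also $a(v)<2\Delta$, so $a_i<2\Delta/\sigma$. Rounding each $a_i$ up to a multiple of $\gamma$ produces a live vector. Thus TEST has not succeeded.

(ii) A vector that ceases to be live never becomes live again. Consider a round, and let $a\in\mathcal L$. If $v(a)\notin Z^*$, then (13) and the hypothesis give

$$f_{Z^*}(v(a))-f_S(v(a))-a(v(a))>3\gamma.$$

The left side is a convex combination of the numbers $h(q)-a(q)$ for $q\in Z^*$. Hence $\mathcal L$ is covered by the at most $2N$ sets

$$\{a\in\mathcal L\mid v(a)=q\},\qquad\{a\in\mathcal L\mid a(q)<h(q)-3\gamma\},\qquad q\in Z^*.$$

One of them has at least $|\mathcal L|/(2N)$ elements.

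*Case 1. It is of the first kind.* Then step T.2 evaluates a point of $Z^*$ that was unevaluated at the start of the round. This happens in at most $N$ rounds.

*Case 2. It is of the second kind.* Then it is cut out by an open halfspace, so it contains a test set $T$. We have $g_T(q)=3\gamma$, and step T.3 finds $z$ with $g_T(z)\ge2\gamma$. The open halfspace $\{a\mid a(z)<h(z)\}$ therefore contains $T$. By Corollary 1, it contains at least $\delta|\mathcal L|/2$ vectors of $\mathcal L$. None of them remains live after $f(z)$ is evaluated.

After $1+\lceil(2/\delta)\ln|\mathcal A|\rceil$ rounds of Case 2, no vector is live. This proves (ii).

(iii) We have $J=O(\kappa)$, $\ln|\mathcal A|=O(n\ln\kappa)$ and $N\le1/\delta$. Each $g_T$ is concave with values in $[-J\gamma,3\gamma]$, so each use of (F5) costs $(n+\ln\kappa)^{O(1)}$ evaluations. Multiplying by the number of test sets and the number of rounds completes the proof.

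**THEOREM 2.** *The algorithm terminates after finitely many steps and at most $2V+n+2$ evaluations. It returns an optimal extreme point for problem* (P).

*Proof.* If $\Delta=0$, then $x^0$ is optimal. Otherwise, when the stopping rule applies, every extreme point $v\notin Z$ has $f(v)\ge f_Z(v)\ge{\rm UB}$. Some extreme point is optimal, so $x^c$ is optimal.

Step 0 makes $n+2$ evaluations. Afterwards, every second evaluation is at a new extreme point. The stopping rule applies at the latest when all extreme points have been evaluated, which gives the count.

Each step is finite. The proof of Theorem 3 below, with $Z^*$ equal to the set of all extreme points, shows that only finitely many steps occur.

We now come to the main result. Every strict certificate satisfies its hypothesis for some $\epsilon$.

**THEOREM 3.** *Let $0<\epsilon\le\Delta$ and $\kappa=\Delta/(\sigma\epsilon)$. Suppose that some set $Z^*\subset S$ of at most $N$ points satisfies $f_{Z^*}(v)\ge m+\epsilon$ for every extreme point $v\notin Z^*$. Then the algorithm terminates after at most*

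$$(nN)^{O(n^{8/9}\ln^3n)}\,(\ln\kappa)^{O(1)}$$

*evaluations of $f$.*

*Proof.* Choose the least $j,l\ge1$ such that $N'=2^j\ge N$ and $\epsilon'=2^{-2^l}\Delta\le\epsilon$. Then $N'\le2N$ and $\ln(\Delta/(\sigma\epsilon'))=O(\ln\kappa)$.

Consider a complete run of SEARCH$(N',\epsilon')$. By Lemma 4(ii), every test at a level $\beta\le m+\epsilon'/2$ succeeds. Hence $\beta^+>m+\epsilon'/2$ throughout, and the run ends with $\beta^->m$.

Throughout the run, every extreme point $v\notin Z$ has $f_Z(v)\ge\beta^-$. This holds initially because $f_Z\ge f_S$, and Lemma 4(i) preserves it. At the end, therefore, every optimal extreme point belongs to $Z$. So ${\rm UB}=m$, and the stopping rule applies.

The run makes $O(\ln\kappa)$ tests. By Lemma 4(iii), the number of evaluations that it requests is at most

$$Q=(4eNd^2)^{2b}(n+\ln\kappa)^{O(1)},$$

where $d=\max\{n+2,d_0\}$ and $b=d^{8/9}\ln^3d$. We may take $Q\ge\max\{2^j,2^l\}$. Step $k=\lceil\log_2Q\rceil$ then contains this run and does not abandon it.

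The number of evaluations through that step, including neighbor generation, is at most $n+2+4k^22^k=O(Q\ln^2Q)$. This has the stated form, and the proof is complete.

**COROLLARY 3.** *Suppose that $Z^*$ is a strict certificate with $N$ points. Suppose also that the coefficients describing $X$, the coordinates of the vertices of $S$ and of the points of $Z^*$, and the values of $f$ at these points and at $x^0$ are rationals of at most $L$ bits each. Then the algorithm finds an exact optimal extreme point with at most $(nN)^{O(n^{8/9}\ln^3n)}L^{O(1)}$ evaluations.*

*Proof.* We may assume $\Delta>0$. A strict certificate contains every optimal extreme point, so $m$ has at most $L$ bits. By Cramer's rule, the extreme points of $X$ have $(nL)^{O(1)}$ bits. The same then holds for $\sigma$, for $\Delta$, and for each finite value $f_{Z^*}(v)$, since the last is the value of a linear program with $n+1$ equations.

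Every positive difference $f_{Z^*}(v)-m$ is therefore at least $2^{-(nL)^{O(1)}}$. Theorem 3 applies with $\ln\kappa=(nL)^{O(1)}$.

### 3.3. COMPUTATIONAL BENEFITS

First, the comparison in Theorem 3 covers every subdivision rule. Suppose that a simplicial search inside $S$ ends with each unevaluated extreme point in a simplex whose lower bound exceeds $m$, as in the fathoming test of [6]. Then its evaluated points form a strict certificate. This remains true if its subdivision points were chosen with full knowledge of $f$.

Second, the comparison is not limited to branch and bound. Suppose that $Z$ is not a strict certificate. By duality, there are an extreme point $v\notin Z$ and an affine function $\ell$ with $\ell\ge f$ on $Z$ and $\ell(v)\le m$. The concave function $\min\{f,\ell\}$ agrees with $f$ on $Z$ and has an optimal extreme point outside $Z$. So no method can conclude from the values on $Z$ that it has seen every optimal extreme point.

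Third, exactness is inexpensive. The logarithm of the reciprocal slack enters only through a polynomial of absolute degree. For polynomial $L$, the count in Corollary 3 is $2^{o(n)}$ even when $N$ is as large as $\exp(n^{1/10})$.

## 4. Limits of the Results

One might hope to replace the strict inequality in the definition of a certificate by $f_Z\ge m$. The following result shows that this is impossible.

**THEOREM 4.** *Let $X=[-1,1]^n$. There is a family of concave functions on $R^n$ with the following properties. Each has a unique minimizer over $X$ and a set $Z$ of $2n+1$ integer points in $[-n,n]^n$, containing that minimizer, such that $f_Z\ge m$ on $X$. Every randomized algorithm that finds the minimizer with probability at least $1/2$ on each member needs at least $e^{n/8}/4$ evaluations in the worst case.*

*Proof.* Define

$$\|x\|=\min\big\{|u|_1+\tfrac12\sqrt n\,|w|_2\ \big|\ u+w=x\big\},\qquad g(x)=1-\|x\|/n.$$

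For each extreme point $v$ of $X$, put $f^v(x)=\min\{g(x),\,1-\langle v,x\rangle/n\}$. Since $g\ge1/2$ on $X$, the unique minimizer of $f^v$ is $v$, and $m=0$. The function $f^v$ is nonnegative at the points $\pm ne_i$, whose convex hull contains $X$. These points and $v$ form $Z$.

Now choose $v$ uniformly. Fix a point $x$, with an optimal decomposition $x=u+w$. If $f^v(x)\ne g(x)$, then $\langle v,w\rangle>\frac12\sqrt n|w|_2$. By Hoeffding's inequality, this has probability at most $e^{-n/8}$.

Fix the random choices of an algorithm that makes at most $q$ evaluations. Except with probability $qe^{-n/8}$, it behaves on $f^v$ exactly as it does on $g$. Its probability of success is therefore at most $qe^{-n/8}+2^{-n}$. Since $n\ge2$, the result follows.

Two further limitations remain. We have not shown that the exponent $8/9$ is optimal in Theorem 1 or Theorem 3, and the result of [22] for large margins suggests that $1/2$ may be the true value. Also, the algorithm saves evaluations at the cost of much other work, since it inspects all extreme points and searches a large grid of affine functions. We have made no computational tests and claim no practical efficiency.

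## References

1. Alman, J., Patel, S., and Servedio, R. A. (2026), Learning Functions of Halfspaces, arXiv:2603.08700.
2. Alon, N., Pach, J., Pinchasi, R., Radoičić, R., and Sharir, M. (2005), Crossing Patterns of Semi-Algebraic Sets, *Journal of Combinatorial Theory A* **111**, 310–326.
3. Alon, N. and Naor, A. (2006), Approximating the Cut-Norm via Grothendieck's Inequality, *SIAM Journal on Computing* **35**, 787–803.
4. Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
5. Barthe, F. (1998), On a Reverse Form of the Brascamp–Lieb Inequality, *Inventiones Mathematicae* **134**, 335–361.
6. Benson, H. P. and Sayin, S. (1994), A Finite Concave Minimization Algorithm Using Branch and Bound and Neighbor Generation, *Journal of Global Optimization* **5**, 1–14.
7. Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989), Learnability and the Vapnik–Chervonenkis Dimension, *Journal of the ACM* **36**, 929–965.
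8. Chan, T. M. and Har-Peled, S. (2023), On the Number of Incidences When Avoiding an Induced Biclique in Geometric Settings, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.
9. Falk, J. E. and Hoffman, K. R. (1976), A Successive Underestimation Method for Concave Minimization Problems, *Mathematics of Operations Research* **1**, 251–259.
10. Forster, J. (2002), A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity, *Journal of Computer and System Sciences* **65**, 612–625.
11. Fox, J., Pach, J., and Suk, A. (2016), A Polynomial Regularity Lemma for Semialgebraic Hypergraphs and Its Applications in Geometry and Property Testing, *SIAM Journal on Computing* **45**, 2199–2223.
12. Har-Peled, S., Jones, M., and Rahul, S. (2020), Active Learning a Convex Body in Low Dimensions, *Proceedings of ICALP*, arXiv:1903.03693.
13. Horst, R. (1976), An Algorithm for Nonconvex Programming Problems, *Mathematical Programming* **10**, 312–321.
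14. Kelley, Z., Lovett, S., and Meka, R. (2024), Explicit Separations between Randomized and Deterministic Number-on-Forehead Communication, *Proceedings of the ACM Symposium on Theory of Computing*.
15. Kremer, I., Nisan, N., and Ron, D. (1999), On Randomized One-Round Communication Complexity, *Computational Complexity* **8**, 21–49.
16. Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer, Berlin.
17. Locatelli, M. and Thoai, N. V. (2000), Finite Exact Branch-and-Bound Algorithms for Concave Minimization over Polytopes, *Journal of Global Optimization* **18**, 107–128.
18. Lovett, S. (2016), Communication Is Bounded by Root of Rank, *Journal of the ACM* **63**, Article 1.
19. Meiser, S. (1993), Point Location in Arrangements of Hyperplanes, *Information and Computation* **106**, 286–303.
20. Mustafa, N. H. and Ray, S. (2017), ε-Mnets: Hitting Geometric Set Systems with Subsets, *Discrete and Computational Geometry* **57**, 625–640.
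21. Nemirovski, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
22. Patel, S. and Vempala, S. (2026), Tight Bounds for Learning Polyhedra with a Margin, arXiv:2604.14614.
23. Protasov, V. Yu. (1996), Algorithms for Approximate Calculation of the Minimum of a Convex Function from Its Values, *Mathematical Notes* **59**, 69–74.
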